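# A converse of Ekeland's variational principle for analytic orders on complete separable metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that all trajectories of a set-valued mapping with analytic (for instance, Borel) graph on a complete separable metric space converge if and only if they all run backwards along one right-continuous space-filling curve, on which each point has a fixed parameter. Consequently, an analytic transitive relation on such a space has only convergent decreasing sequences exactly when it is the Ekeland order of a bounded scalar function and a weak τ-function. Metrics, w-distances, τ-distances and τ-functions do not suffice for this converse, even on a countable space. Neither analyticity nor separability can be omitted. For a closed fully regular cone in a separable Banach space we also construct one increasing function, lower semicontinuous from above, which attains a strong minimum at a Pareto point of every nonempty closed set that is quasibounded from below.

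*Keywords:* Ekeland's variational principle; Converse theorems; Weak τ-functions; Analytic relations; Lower semicontinuity from above; Pareto minima

## 1. Introduction

Ekeland's variational principle [5] (EVP) rests on an observation about orders. Let $f$ be a real function, bounded from below, on a complete metric space $(X,d)$, and place $y$ below $x$ when $f(y)+d(x,y)\le f(x)$. Then every decreasing sequence converges. If $f$ is lower semicontinuous, the limit is a lower bound of the sequence, and a minimal element exists.

A long line of work has enlarged the class of orders covered by this argument. The metric was replaced by a w-distance in Kada et al. [10], a τ-distance in Suzuki [21], a τ-function in Lin and Du [16] and a weak τ-function in Khanh and Quy [13, 14]. The function became vector-valued or set-valued; see Göpfert et al. [7], Khanh and Quy [14] and Qiu [19]. At the abstract end, Dancs et al. [4] use no function and in effect assume that decreasing sequences converge; see also Hamel and Zălinescu [8]. This raises the question of how far the generalization can go. Does every order whose decreasing sequences converge come from a function and a generalized distance? If so, which distances are needed?

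The converses known to us do not answer this. Equivalences with the principle of dependent choices, as in Turinici [23], compare principles as statements and do not compare the orders they cover. The converse of Caristi's theorem in Jachymski [9] concerns one mapping on a set with no prescribed topology. The converse of the contraction principle in Meyers [17] keeps the topology, but needs a continuous mapping whose iterates converge locally uniformly to a unique fixed point. See Cobzaş [3] for a survey.

We answer both questions for analytic relations on complete separable metric spaces, with no assumption of continuity, compactness or stability. Our main result, Theorem 3.1, shows that the decreasing sequences of such a relation $\preceq$ all converge if and only if there are a right-continuous curve $\gamma:[0,1)\to X$ and a Borel function $f:X\to[0,1)$ with

$$\gamma(f(x))=x\ \text{ for all } x,\qquad y\preceq x\ \Rightarrow\ f(y)\le f(x).$$

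Thus their convergence always reduces to that of bounded monotone sequences of real numbers. We deduce that, in this setting, scalar functions and weak τ-functions already generate every transitive relation with convergent decreasing sequences. The earlier distances listed above do not.

The rest of this section collects the notions we use. Section 2 constructs well-ordered Borel partitions compatible with a given order. Section 3 contains the converse theorems and examples showing that they are sharp. In Section 4 the method yields a single scalarization for all closed, quasibounded Pareto problems in a separable Banach space with a closed fully regular cone.

We write $\mathbb N=\{1,2,\dots\}$. A subset of a Polish space is *analytic* if it is empty or a continuous image of a complete separable metric space. Borel sets are analytic. Finite products, countable unions, countable intersections and continuous images of analytic sets are analytic. We also use Lusin's separation theorem: if two analytic sets are disjoint, some Borel set contains the first and misses the second. For these facts see Kechris [12, Section 14].

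Let $\preceq$ be a transitive relation. A sequence $\{x_n\}$ is *decreasing* if $x_{n+1}\preceq x_n$ for all $n$. The *sector* of $x$ is $S(x):=\{y:y\preceq x\}$. A transitive relation on a complete metric space is *regular* if all its decreasing sequences converge. A *trajectory* of a set-valued mapping $T$ is an infinite sequence with $x_{n+1}\in T(x_n)$ for all $n$.

Let $Y$ be a locally convex space with a convex cone $K$, and write $y'\le_K y$ for $y-y'\in K$. A set is *quasibounded from below* if it lies in $M+K$ for some bounded $M$. A mapping is so called if its range is. A point $\bar y\in A\subseteq Y$ is a *strict Pareto minimum* of $A$ if $A\cap(\bar y-K)=\{\bar y\}$.

**Definition 1.1** (Khanh and Quy [13, 14]). A *weak τ-function* on a metric space $(X,d)$ is a function $p:X\times X\to R_+$ with the following properties.

(τ1) $p(x,z)\le p(x,y)+p(y,z)$ for all $x,y,z$.

(τ3) If $\sup_{m>n}p(x_n,x_m)\to0$ and $p(x_n,y_n)\to0$, then $d(x_n,y_n)\to0$.

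(τ4) If $p(x,y)=p(x,z)=0$, then $y=z$.

Metrics, w-distances, τ-distances and τ-functions are weak τ-functions; see [14]. They also satisfy

(τ2′) if $\sup_{m>n}p(x_n,x_m)\to0$ and $x_n\to x$, then $p(w,x)\le\liminf_n p(w,x_n)$ for every $w$.

For τ-distances this follows from their definition and [21, Lemma 3]. For the other three classes, $p(w,\cdot)$ is lower semicontinuous.

The *Ekeland order* of $f:X\to R$ and $p$ is the transitive relation

$$y\le_{f,p}x\quad\Leftrightarrow\quad f(y)+p(x,y)\le f(x).$$

We need the following fact from [14, 16].

**Lemma 1.1.** *If $p$ is a weak τ-function and $\sum_np(x_n,x_{n+1})<\infty$, then $\{x_n\}$ is a Cauchy sequence.*

**Proof.** By (τ1), $\sup_{m>n}p(x_n,x_m)\to0$. By (τ3), $d(x_n,x_{m(n)})\to0$ for every choice of indices $m(n)>n$. □

## 2. Regular Relations and Well-Ordered Partitions

In this section $X$ is a complete separable metric space, $Z$ is a nonempty Polish space, $\pi:Z\to X$ is a Borel mapping, and $\preceq$ is a reflexive transitive relation on $Z$ which is analytic as a subset of $Z\times Z$. The main case is $Z=X$, $\pi=\mathrm{id}$. A general $\pi$ also covers orders on a product $X\times Y$ for which only the first components of decreasing sequences converge.

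For $A\subseteq Z$, let ${\downarrow}A$ be the set of points lying below some point of $A$, and ${\uparrow}A$ the set of points lying above some point of $A$. Both are analytic if $A$ is. We call $A$ a *lower set* if ${\downarrow}A=A$.

**Definition 2.1.** The relation $\preceq$ is *π-regular* if $\{\pi(z_n)\}$ converges for every decreasing sequence $\{z_n\}$. It has *bounded fluctuations* if for every $\delta>0$ there is $N$ such that no chain $z_N\preceq\dots\preceq z_0$ satisfies $d(\pi(z_{i-1}),\pi(z_i))>\delta$ for all $i=1,\dots,N$.

**Definition 2.2.** An *ε-ranking* of a Borel lower set $L$ is a mapping $r$ from $L$ into a countable ordinal such that

(a) $z'\preceq z$ implies $r(z')\le r(z)$;

(b) every fibre $r^{-1}(\alpha)$ is Borel, and its image under $\pi$ has diameter at most $\varepsilon$.

We first record a standard invariant form of Lusin's theorem.

**Lemma 2.1.** *If $A$ is analytic, $B$ is Borel and ${\downarrow}A\subseteq B$, then $A\subseteq L\subseteq B$ for some Borel lower set $L$.*

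**Proof.** The analytic set $U:={\uparrow}(Z\setminus B)$ contains $Z\setminus B$ and misses $A$. Whenever a set $D$ misses $U$, so does ${\downarrow}D$. Put $B_0:=A$. By Lusin's theorem, choose inductively Borel sets $B_{n+1}\supseteq{\downarrow}B_n$ which miss $U$. Then $L:=\bigcup_{n\ge1}B_n$ is as required. □

The next result is the main step. The last part of its proof follows the classical scheme used for the separation and boundedness theorems on analytic sets; see [12, Sections 14 and 31].

**Proposition 2.1.** *Let $\varepsilon>0$.*

*(i) If $\preceq$ is π-regular, then $Z$ has an ε-ranking.*

*(ii) If $X$ is compact and $\preceq$ has bounded fluctuations, then $Z$ has an ε-ranking with values in a finite ordinal.*

**Proof.** (i) *Step 1 (combining rankings).* We use two operations.

(A) If Borel lower sets $L_1,L_2,\dots$ have ε-rankings $r_i:L_i\to\theta_i$, then their union has one. Indeed, send $z$ to the pair $(i,r_i(z))$, where $i$ is the least index with $z\in L_i$. Ordered lexicographically, these pairs lie in the countable ordinal $\theta_1+\theta_2+\cdots$. Condition (a) holds because the $L_i$ are lower sets, and (b) is clear.

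(B) If $L$ has an ε-ranking $r:L\to\theta$, and $L'$ is a Borel lower set with $\operatorname{diam}\pi(L'\setminus L)\le\varepsilon$, then $L\cup L'$ has one. It suffices to extend $r$ by the value $\theta$ on $L'\setminus L$.

Call a subset of $Z$ *small* if it lies in a Borel lower set that has an ε-ranking. The empty set is small. By (A), countable unions of small sets are small. We must show that $Z$ is small.

*Step 2 (one jump).* Put $\delta:=\varepsilon/4$ and

$$G:=\{(z,z'):z'\preceq z,\ d(\pi(z),\pi(z'))>\delta\},\qquad A^*:=\{z':(z,z')\in G\text{ for some }z\in A\}.$$

The set $G$ is analytic. We claim that

$$\text{if } A \text{ is analytic and } A^* \text{ is small, then } A \text{ is small.}\tag{2.1}$$

Let $A^*\subseteq L$, where $L$ has an ε-ranking. Cover $X$ by countably many closed balls of radius $\delta$ with centres $x_i$, and put $A_i:=\{z\in A:d(\pi(z),x_i)\le\delta\}$. By the definition of $A^*$,

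$${\downarrow}A_i\subseteq L\cup\{z:d(\pi(z),x_i)\le2\delta\}.$$

Lemma 2.1 gives a Borel lower set $L_i\supseteq A_i$ contained in the right-hand side. Then $\operatorname{diam}\pi(L_i\setminus L)\le4\delta=\varepsilon$, so $A_i$ is small by (B). Hence $A=\bigcup_iA_i$ is small.

*Step 3 (infinitely many jumps).* Suppose that $Z$ is not small. By (2.1), $Z^*$ is not small, so $G\ne\emptyset$. Choose a complete separable metric space $P$ and continuous mappings $a,b:P\to Z$ with

$$G=\{(a(u),b(u)):u\in P\}.$$

Give $P^n$ the maximum metric. For $E\subseteq P^n$ put $\operatorname{end}E:=\{b(u_n):(u_1,\dots,u_n)\in E\}$. We construct closed sets $E_n\subseteq D_n\subseteq P^n$, where $D_1:=P$ and

$$D_{n+1}:=\{(u_1,\dots,u_{n+1})\in E_n\times P:\ a(u_{n+1})=b(u_n)\},$$

such that $\operatorname{diam}E_n\le2^{-n}$ and $\operatorname{end}E_n$ is not small.

The set $\operatorname{end}D_1=Z^*$ is not small. Suppose that $\operatorname{end}D_n$ is not small. By separability, $D_n$ is a countable union of closed sets of diameter at most $2^{-n}$. For one of them, which we take as $E_n$, the set $\operatorname{end}E_n$ is not small. This set is analytic, so by (2.1)

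$$\operatorname{end}D_{n+1}=(\operatorname{end}E_n)^*$$

is not small either. The construction therefore continues.

Choose $u^n\in E_n$ for each $n$. For $m\ge n$, the first $n$ coordinates of $u^m$ form a point of $E_n$. Thus, for each $i$, the sequence $\{u^n_i\}_{n\ge i}$ is Cauchy and has a limit $u_i\in P$. By continuity, $b(u_i)=a(u_{i+1})$. The points $z_i:=a(u_i)$ therefore satisfy $(z_i,z_{i+1})\in G$ for all $i$. They form a decreasing sequence whose image under $\pi$ is not Cauchy, a contradiction.

(ii) If $X$ is compact, finitely many balls suffice in Step 2. If $L$ has a finite ranking, finitely many applications of (B) then put $A$ inside a set with a finite ranking. By bounded fluctuations, the sequence of analytic sets $Z,Z^*,Z^{**},\dots$ reaches $\emptyset$ after finitely many steps. Backward induction along it gives a finite ε-ranking of $Z$. □

We now combine rankings at all scales. Sequences of ordinals are compared in the lexicographic order $\le_{\rm lex}$.

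**Lemma 2.2.** *For $k\in\mathbb N$, let $r_k:Z\to\theta_k$ be a mapping with Borel fibres into a countable ordinal. Put $r:=(r_1,r_2,\dots)$. There is a Borel function $f:Z\to[0,1)$ with the following properties.*

*(i) $f(z')\le f(z)$ if and only if $r(z')\le_{\rm lex}r(z)$.*

*(ii) If $\{f(z_n)\}$ is nonincreasing, then, for each $k$, $r_k(z_n)$ equals some $\alpha_k$ for all large $n$. Moreover, $(\alpha_1,\alpha_2,\dots)\le_{\rm lex}r(z_n)$ for every $n$.*

*(iii) Suppose that $\operatorname{diam}\pi(r_k^{-1}(\alpha))\le2^{-k}$ for all $k$ and $\alpha$. Then $\gamma\circ f=\pi$ for some right-continuous $\gamma:[0,1)\to X$ which is continuous at the limit of every nonincreasing sequence in $f(Z)$. If all $\theta_k$ are finite, $\gamma$ also has a left limit at every point of $(0,1]$.*

**Proof.** For each $k$ choose positive numbers $w^k_\alpha$, $\alpha<\theta_k$, with sum $1/3$. Put

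$$J^k_\alpha:=\Big[\tfrac13+\sum_{\beta<\alpha}w^k_\beta,\ \tfrac13+\sum_{\beta\le\alpha}w^k_\beta\Big).$$

These intervals are disjoint and arranged in the order of $\alpha$. They cover $[1/3,2/3)$, since a point $t$ of this interval lies in $J^k_\alpha$ for the least $\alpha$ whose right endpoint exceeds $t$.

Define intervals $I_s$ for finite words $s=(\alpha_1,\dots,\alpha_k)$ with $\alpha_i<\theta_i$. Let $I_\emptyset:=[0,1)$. If $s$ has length $k$, let $I_{s\alpha}$ be the image of $J^{k+1}_\alpha$ under the increasing affine bijection $[0,1)\to I_s$. Then $I_s$ has length at most $3^{-k}$, and

$$\operatorname{cl}I_{s\alpha}\subseteq\operatorname{int}I_s.\tag{2.2}$$

Let $f(z)$ be the unique point of $\bigcap_kI_{(r_1(z),\dots,r_k(z))}$. It is the limit of the left endpoints of these intervals, so $f$ is Borel.

(i) If $r(z')$ and $r(z)$ first differ at the $k$th place, the corresponding intervals of level $k$ are disjoint and ordered accordingly. If they do not differ, then $f(z')=f(z)$.

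(ii) The ordinals $r_1(z_n)$ are nonincreasing, hence eventually constant. From then on the ordinals $r_2(z_n)$ are nonincreasing, and so on. For given $k$ and $n$, the word $(\alpha_1,\dots,\alpha_k)$ is an initial part of $r(z_m)$ for some $m\ge n$, and $r(z_m)\le_{\rm lex}r(z_n)$. This gives the last assertion.

(iii) Let $Z_s$ be the set of $z$ for which $r(z)$ begins with $s$. Choose $z_s\in Z_s$ whenever $Z_s\neq\emptyset$. For $k\in\mathbb N$, put $\gamma_k(t):=\pi(z_s)$, where $s$ is the longest word of length at most $k$ with $t\in I_s$ and $Z_s\ne\emptyset$.

The intervals $I_s$ of level $k$, together with the first and last thirds of the intervals of lower levels, partition $[0,1)$ into intervals of the form $[c,c')$. The mapping $\gamma_k$ is constant on each of them, so it is right-continuous. Let $l\ge k$. The words defining $\gamma_k(t)$ and $\gamma_l(t)$ either coincide, or the first has length $k$ and the second extends it. Hence $d(\gamma_k(t),\gamma_l(t))\le2^{-k}$. Since $X$ is complete, $\gamma_k$ converges uniformly to a right-continuous mapping $\gamma$. Also $d(\gamma_k(f(z)),\pi(z))\le2^{-k}$, so $\gamma\circ f=\pi$.

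Let $\{f(z_n)\}$ be nonincreasing with limit $t$, and let $\alpha_k$ be as in (ii). Then $t\in\operatorname{cl}I_{(\alpha_1,\dots,\alpha_{k+1})}$ for every $k$. By (2.2), each $\gamma_k$ is constant near $t$. Thus $\gamma$ is continuous at $t$.

If all $\theta_k$ are finite, each of the above partitions is finite. Then each $\gamma_k$ has left limits on $(0,1]$, and so does the uniform limit $\gamma$. □

## 3. Converses of Ekeland's Variational Principle

For $T:Z\to2^Z$, write $z'\preceq_Tz$ if $z'$ can be reached from $z$ by finitely many steps of $T$, possibly none.

**Theorem 3.1** (Monotone parametrization). *Let $X$ be a complete separable metric space, $Z$ a nonempty Polish space and $\pi:Z\to X$ a Borel mapping. Let $T:Z\to2^Z$ have an analytic graph. The following are equivalent.*

*(i) $\{\pi(z_n)\}$ converges for every trajectory $\{z_n\}$ of $T$.*

*(ii) There are a Borel function $f:Z\to[0,1)$ and a right-continuous mapping $\gamma:[0,1)\to X$ such that $\gamma\circ f=\pi$, and $f(z')\le f(z)$ whenever $z'\in T(z)$.*

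*In that case $f$ and $\gamma$ can be chosen so that $\gamma$ is continuous at the limit of every nonincreasing sequence in $f(Z)$.*

**Proof.** Assume (ii), and let $\{z_n\}$ be a trajectory. The numbers $f(z_n)$ decrease to some $t\in[0,1)$. Hence $\pi(z_n)=\gamma(f(z_n))\to\gamma(t)$.

Assume (i). The graph of each iterate of $T$ is a projection of an analytic set, so $\preceq_T$ is analytic. A $\preceq_T$-decreasing sequence is either eventually constant or, after consecutive repetitions are deleted, a subsequence of a trajectory. Thus $\preceq_T$ is π-regular. By Proposition 2.1(i), $Z$ has a $2^{-k}$-ranking $r_k$ for every $k$. Take $f$ and $\gamma$ from Lemma 2.2. If $z'\in T(z)$, then $r_k(z')\le r_k(z)$ for all $k$, and so $f(z')\le f(z)$. □

The theorem extends a familiar construction for the Pareto order.

**Example 3.1.** Let $Z=[0,1)^m$ carry the componentwise order, and let $\pi$ be the inclusion into $R^m$. Use binary expansions that do not end in an infinite string of ones. One can take for $f(z)$ the number obtained by interleaving the digits of the coordinates of $z$, and for $\gamma$ the mapping which separates the digits again. This is the classical Z-order curve.

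In this example the curve also has left limits. On compact spaces this property has an exact meaning.

**Theorem 3.2** (The uniform case). *In the setting of Theorem 3.1, let $X$ be compact. Then $\preceq_T$ has bounded fluctuations if and only if (ii) holds with a mapping $\gamma$ that has a left limit at every point of $(0,1]$.*

**Proof.** If the fluctuations are bounded, repeat the preceding proof with Proposition 2.1(ii).

Conversely, let $\gamma$ be right-continuous with left limits, and let $\delta>0$. By compactness of $[0,1]$, the interval $[0,1)$ can be partitioned into finitely many intervals, say $N$, on each of which $\gamma$ has oscillation at most $\delta$. If $z'\preceq_Tz$ and $d(\pi(z),\pi(z'))>\delta$, then $f(z')$ lies in an earlier interval than $f(z)$. This cannot happen $N$ times in succession. □

We now turn to the EVP.

**Theorem 3.3** (A converse of the EVP). *Let $\preceq$ be an analytic transitive relation on a nonempty complete separable metric space $X$. The following are equivalent.*

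*(i) $\preceq$ is regular.*

*(ii) There are a bounded Borel function $f:X\to R$ and a weak τ-function $p$ such that*

$$y\preceq x\quad\Leftrightarrow\quad f(y)+p(x,y)\le f(x).$$

*(iii) There are a locally convex space $Y$, a convex cone $K\subseteq Y$, a point $k_0\in K\setminus(-\operatorname{cl}K)$, a weak τ-function $p$ and a nonempty-valued mapping $F:X\to2^Y$, quasibounded from below, such that*

$$y\preceq x\quad\Rightarrow\quad F(x)\subseteq F(y)+p(x,y)k_0+K.$$

*If $\preceq$ is Borel, the function $p$ in (ii) can be chosen Borel.*

**Proof.** (i) ⇒ (ii). Apply Theorem 3.1, including its last assertion, with $Z=X$, $\pi=\mathrm{id}$ and $T(x)=S(x)$. Since $\gamma\circ f=\mathrm{id}$, the function $f$ is injective. Put

$$p(x,y):=\begin{cases}f(x)-f(y)&\text{if } y\preceq x,\\ 1&\text{otherwise.}\end{cases}$$

This function is Borel if $\preceq$ is. Since $f$ takes values in $[0,1)$, we have $0\le p\le1$, and $p(x,y)<1$ exactly when $y\preceq x$. For the same reason, $\preceq$ coincides with $\le_{f,p}$.

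Condition (τ1) is clear if one term on its right-hand side equals 1. Otherwise it holds with equality, by transitivity. If $p(x,y)=0$, then $y=x$ by injectivity, which gives (τ4).

Let $\{x_n\}$ and $\{y_n\}$ be as in (τ3). For large $n$ we have $x_{n+1}\preceq x_n$ and $y_n\preceq x_n$. Thus $\{f(x_n)\}$ is eventually nonincreasing, with some limit $t$, and

$$f(y_n)=f(x_n)-p(x_n,y_n)\to t.$$

Since $\gamma$ is continuous at $t$ from both sides, $x_n=\gamma(f(x_n))$ and $y_n=\gamma(f(y_n))$ both tend to $\gamma(t)$. This proves (τ3).

(ii) ⇒ (iii). Take $Y=R$, $K=R_+$, $k_0=1$ and $F(x)=\{f(x)\}$.

(iii) ⇒ (i). By separation, there is $z^*\in Y^*$, nonnegative on $K$, with $z^*(k_0)=1$. It is bounded from below on the range of $F$. Given a decreasing sequence $\{x_n\}$, choose inductively $v_n\in F(x_n)$ with $v_{n+1}+p(x_n,x_{n+1})k_0\le_Kv_n$. Applying $z^*$ and summing gives $\sum_np(x_n,x_{n+1})<\infty$. By Lemma 1.1, $\{x_n\}$ converges. □

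**Remark 3.1.** Dancs et al. [4] obtain minimal elements for regular partial orders with closed sectors. For such an order, the limit of a decreasing sequence is a lower bound of it. When the order is $\le_{f,p}$, this is exactly the $(k_0,K)$-lower semicontinuity from above of Khanh and Quy [14, Definition 2.3], with $k_0=1$ and $K=R_+$. Hence, for analytic orders on separable spaces, the principle in [4] is an instance of the scalar single-valued case of [14, Theorem 3.3], with the same metric and the same order. In this setting no further weakening of the axioms of a distance can produce new regular orders. We make no such claim about principles that allow divergent decreasing sequences, such as the one in Qiu [19].

**Corollary 3.1** (Linear extensions and a converse of Caristi's condition). *Let $X$ be a nonempty complete separable metric space, and let $T:X\to2^X$ have an analytic graph. The following are equivalent.*

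*(i) Every trajectory of $T$ converges.*

*(ii) $\preceq_T$ is contained in a regular Borel linear order on $X$.*

*(iii) There are a bounded Borel function $f$ and a Borel weak τ-function $p$ such that $p(x,y)\le f(x)-f(y)$ whenever $y\in T(x)$.*

**Proof.** Under (i), take $f$ and $\gamma$ from Theorem 3.1 with $\pi=\mathrm{id}$. The relation $f(y)\le f(x)$ is a Borel linear order containing $\preceq_T$. It is regular because $\gamma$ is right-continuous. Theorem 3.3 applied to the linear order gives (ii) ⇒ (iii), and Lemma 1.1 gives (iii) ⇒ (i). □

Borel linear extensions of Borel orders were studied by Kanovei [11]. The additional point in (ii) is that the convergence of decreasing sequences survives the extension.

The next example shows that Theorem 3.3 fails for metrics, w-distances, τ-distances and τ-functions. This remains so if the metric is replaced by an equivalent one, and if $\preceq$ is only required to be contained in the Ekeland order.

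**Example 3.2.** Let $u$ and $v_{nj}$, $n,j\in\mathbb N$, be an orthonormal family in $\ell_2$. Let $X$ consist of $0$ and the points

$$a_n=2^{-n}u,\qquad b_{njm}=2^{-n}(1+2^{-m})v_{nj},\qquad c_{nj}=2^{-n}v_{nj},\qquad e_{nj}=v_{nj},$$

where $n,j,m\in\mathbb N$. This countable set is closed. Let $\preceq$ be the partial order with least element $0$ generated by

$$a_{n+1}\preceq b_{njm}\preceq a_n,\qquad c_{nj}\preceq b_{n,j,m+1}\preceq b_{njm},\qquad e_{nj}\preceq c_{nj}\preceq e_{n,j+1}.$$

Every sector contains $0$, and contains $c_{nj}$ as soon as it contains some $b_{njm}$. Hence the sectors are closed.

The points $0$, $c_{nj}$ and $e_{nj}$ have finite sectors, so a decreasing sequence which meets one of them is eventually constant. In any other decreasing sequence the first index $n$ is nondecreasing. If it is unbounded, the sequence tends to $0$. Otherwise the sequence is eventually constant, or it runs along the points $b_{njm}$ with $n,j$ fixed and tends to $c_{nj}$. Thus $\preceq$ is regular.

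Suppose that $\preceq$ is contained in $\le_{f,p}$, where $f$ is any real function and $p$ is a weak τ-function satisfying (τ2′). Then $f$ is increasing and bounded from below by $f(0)$. Consequently every decreasing sequence satisfies $\sup_{m>n}p(x_n,x_m)\to0$, and $\delta_n:=f(a_n)-f(a_{n+1})\to0$. We have

$$p(a_n,b_{njm})\le f(a_n)-f(b_{njm})\le\delta_n.$$

Letting $m\to\infty$ and using (τ2′), we get $p(a_n,c_{nj})\le\delta_n$ for every $j$. On the other hand,

$$f(e_{n1})\le f(c_{n1})\le f(e_{n2})\le f(c_{n2})\le\dots\le f(a_n).$$

So some $j=j(n)$ satisfies $p(c_{nj},e_{nj})\le f(c_{nj})-f(e_{nj})\le1/n$. By (τ1), $p(a_n,e_{n,j(n)})\to0$. Since $a_n\to0$, condition (τ3) forces $e_{n,j(n)}\to0$, which is false. The same contradiction arises for every metric inducing the topology of $X$.

Analyticity cannot be omitted from Theorem 3.3, even when the sectors are closed.

**Example 3.3.** Let $X=2^{\mathbb Q}\times\{0,1,2,\dots\}$, with the sum of a compatible metric on the compact first factor and the discrete metric on the second. Let $W$ be the family of well-ordered subsets of $\mathbb Q$, and fix an injection $\nu:\mathbb Q\to\mathbb N$. For $t\in W$, put $\hat t:=(t,\nu(\max t))$ if $t$ has a largest element, and $\hat t:=(t,0)$ otherwise. Let $\hat s\preceq\hat t$ when $s$ is an initial segment of $t$. Every other point of $X$ is comparable only with itself. This partial order has an analytic complement, and its decreasing sequences are eventually constant.

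The sectors are closed. Indeed, consider a convergent sequence of distinct points $\hat s_n\preceq\hat t$. Passing to a subsequence, we may assume that the sets $s_n$ increase strictly. Their union $s$ is an initial segment of $t$ with no largest element. The second coordinates are eventually constant, and no nonzero value occurs twice. So the limit is $(s,0)=\hat s$.

Suppose that $\preceq$ is contained in $\le_{f,p}$ for a real function $f$ and a weak τ-function $p$. Reflexivity gives $p(x,x)=0$. We claim that, for every $t\in W$,

$$\sup\{f(\hat s):s\text{ is a proper initial segment of }t\}<f(\hat t).\tag{3.1}$$

Otherwise $f(\hat s_n)\to f(\hat t)$ for some proper initial segments $s_n$. If $t$ has no largest element, add to each $s_n$ the next element of $t$; this keeps it proper and does not decrease $f$. In either case $\hat s_n$ and $\hat t$ now have different second coordinates. But $p(\hat t,\hat s_n)\to0$, which contradicts (τ3) for the constant sequence $\hat t$.

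We finish with Kurepa's argument (see Todorčević [22]). Choose a rational $q(t)$ strictly between the two sides of (3.1), with $\sup\emptyset=-\infty$. Then $q(s)<q(t)$ whenever $s$ is a proper initial segment of $t$. For $\alpha<\omega_1$ define $t_\alpha:=\{q(t_\beta):\beta<\alpha\}$. By induction, $t_\alpha\in W$, and each earlier $t_\beta$ is a proper initial segment of it. The numbers $q(t_\alpha)$ are therefore uncountably many distinct rationals, which is impossible.

**Remark 3.2.** (i) Separability cannot be omitted either. The usual order of $\omega_1$, with the discrete metric, is closed and regular. If it were contained in $\le_{f,p}$ for a weak τ-function $p$, then $p(x,x)=0$, and (τ4) would make $f:\omega_1\to R$ strictly increasing. This is impossible.

(ii) No analytic subclass of the weak τ-functions can replace the whole class in Theorem 3.3. Give $\mathbb N$ the discrete metric, and let $\mathcal P\subseteq R^{\mathbb N\times\mathbb N}$ be an analytic set of weak τ-functions. The linear orders contained in $\le_{f,p}$ for some $p\in\mathcal P$ and $f\ge0$ form an analytic subset of $2^{\mathbb N\times\mathbb N}$. By Lemma 1.1 they are all well-orderings. The set of all well-orderings of $\mathbb N$ is not analytic [12, Section 27], so one of these regular orders is missed.

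## 4. Some Consequences for Pareto Minima

The function in Theorem 3.1 is only Borel, and it need not attain its infimum on a closed set. For orders given by cones, the rankings can be built from closed sets, and this yields attainment.

A real function $f$ is *lower semicontinuous from above* (lsca; Chen et al. [2]) if $f(y)\le\lim_nf(y_n)$ whenever $y_n\to y$ and $\{f(y_n)\}$ is nonincreasing. It attains a *strong minimum* on $A$ at $\bar y\in A$ if $f(\bar y)=\inf_Af$ and every minimizing sequence in $A$ converges to $\bar y$.

A closed convex cone $K$ in a Banach space is *fully regular* if every norm-bounded $\le_K$-monotone sequence converges (Krasnosel'skii [15]). Examples are the closed pointed convex cones in $R^m$ and the positive cones of $\ell_q$ and $L_q$, $1\le q<\infty$. A fully regular cone is normal [15]: there is a constant $C$ such that

$$0\le_Ku\le_Kv\quad\Rightarrow\quad\|u\|\le C\|v\|.\tag{4.1}$$

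Indeed, otherwise there are $0\le_Ku_n\le_Kv_n$ with $\|u_n\|=1$ and $\|v_n\|\le2^{-n}$. Then $0,\ u_1,\ v_1,\ v_1+u_2,\ v_1+v_2,\dots$ is bounded, increasing and divergent.

**Theorem 4.1** (One scalarization for all problems). *Let $K$ be a closed convex cone in a separable Banach space $Y$. The following are equivalent.*

*(i) $K$ is fully regular.*

*(ii) There is an injective, $\le_K$-increasing, Borel and lsca function $f:Y\to[0,1)$ which attains a strong minimum on every nonempty closed set that is quasibounded from below.*

*The minimizer in (ii) is a strict Pareto minimum of the set.*

**Proof.** The last assertion holds because $f$ is injective and increasing.

(i) ⇒ (ii). For $a\in Y$, the function $h_a(y):=\operatorname{dist}(y,a-K)$ is continuous and $\le_K$-increasing. Its sublevel sets are therefore lower sets for $\le_K$.

We claim that, for every nonempty bounded $A\subseteq Y$ and every $\varepsilon>0$, there are $a\in A$ and $\delta>0$ with

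$$\operatorname{diam}\big(A\cap\{h_a<\delta\}\big)\le\varepsilon.\tag{4.2}$$

Otherwise we can choose $a_n\in A$ with $h_{a_n}(a_{n+1})<2^{-n}$ and $\|a_{n+1}-a_n\|>\varepsilon/2$. Then $a_{n+1}\le_Ka_n+w_n$ for some $w_n$ with $\|w_n\|<2^{-n}$. The sequence $a_n-\sum_{i<n}w_i$ is bounded and decreasing, so it converges. Then $\{a_n\}$ converges too, a contradiction.

For each $k\in\mathbb N$ we define a countable well-ordered cover $\mathcal L_k$ of $Y$ by closed lower sets. Let $\mathcal L_1$ consist of the sets $\{h_0\le n\}$, $n\in\mathbb N$, in their natural order.

For $k\ge2$, let $B_k$ be the closed ball of radius $k$ about $0$. Choose open sets $O_\alpha=\{h_{a_\alpha}<\delta_\alpha\}$ by transfinite recursion, applying (4.2) with $\varepsilon=2^{-k}$ to $B_k\setminus\bigcup_{\beta<\alpha}O_\beta$ as long as this set is nonempty. The unions $\bigcup_{\beta\le\alpha}O_\beta$ are open and strictly increasing. Since $Y$ has a countable base, the process stops at a countable ordinal, with $B_k$ covered. Let $\mathcal L_k$ consist of the sets $\{h_{a_\alpha}\le(1-2^{-j})\delta_\alpha\}$, $j\in\mathbb N$, ordered lexicographically by $(\alpha,j)$ and followed by $Y$.

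Let $r_k(y)$ be the index of the first member of $\mathcal L_k$ containing $y$. Each $r_k$ is increasing and has Borel fibres. Moreover:

(a) for $k\ge2$, each fibre of $r_k$ meets $B_k$ in a set of diameter at most $2^{-k}$;

(b) if $y_n\to y$ and $r_k(y_n)=\alpha$ for all large $n$, then $r_k(y)\le\alpha$.

Take $f$ from Lemma 2.2, with $Z=X=Y$. It is Borel and increasing, and it is injective by (a).

Let $\{f(y_n)\}$ be nonincreasing, and let $\alpha_k$ be as in Lemma 2.2(ii). If $y_n\to y$, then (b) gives

$$r(y)\le_{\rm lex}(\alpha_1,\alpha_2,\dots)\le_{\rm lex}r(y_n)\quad\text{for all } n.$$

So $f$ is lsca.

Suppose next that $\{f(y_n)\}$ is nonincreasing and $\{y_n\}$ is quasibounded from below. Since $r_1(y_n)$ is eventually constant, $h_0(y_n)$ is bounded. Hence $m_n\le_Ky_n\le_Kw_n$ for some bounded sequences $\{m_n\}$ and $\{w_n\}$. By (4.1), $\{y_n\}$ is bounded, so it lies in $B_k$ for all large $k$. By (a) and Lemma 2.2(ii), it is Cauchy.

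Now let $A$ be nonempty, closed and quasibounded from below. Every minimizing sequence for $f$ on $A$ has a subsequence along which $f$ is nonincreasing. This subsequence converges to a point of $A$, which is a minimizer because $f$ is lsca. The minimizer is unique by injectivity. Applying this to every subsequence shows that the whole sequence converges to it.

(ii) ⇒ (i). Since $f$ is injective and increasing, $K$ is pointed. Let $\{y_n\}$ be bounded and decreasing. If a subsequence had no cluster point, its range would be closed and would contain a strict Pareto minimum. The subsequence would then be eventually constant, a contradiction. So every subsequence has a cluster point. Since $K$ is closed, each cluster point is a lower bound of $\{y_n\}$, and hence of every other cluster point. By pointedness there is only one, and $\{y_n\}$ converges. Increasing sequences are handled by changing signs. □

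**Remark 4.1.** (i) Existence of Pareto minima under convergence assumptions on monotone sequences or nets is classical; see Borwein [1] and Németh [18]. What Theorem 4.1 adds is one function that serves all sets and makes each scalar problem well-posed. In particular, its minimizer $c(A)$ is a Pareto choice rule satisfying $c(A')=c(A)$ for every closed $A'$ with $c(A)\in A'\subseteq A$.

(ii) Lower semicontinuity from above cannot be improved to continuity when $\dim Y\ge2$. Two-point sets force $f$ to be injective, and no continuous real function on a plane is injective.

(iii) Linear orders in which every closed set has a first element go back to Engelking et al. [6]. Refining well-ordered partitions into sets of small diameter are used in the theory of fragmentability; see Ribarska [20]. Our constructions use these ideas, with partitions that are countable and compatible with a prescribed order.

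Finally, one function selects the points of the enhanced EVP for a whole class of set-valued mappings. Write $\operatorname{gr}F:=\{(x,y):y\in F(x)\}$ and $\operatorname{epi}F:=\{(x,y):y\in F(x)+K\}$.

**Corollary 4.1.** *Let $X$ be a complete separable metric space, $Y$ a separable Banach space, $K\subseteq Y$ a closed fully regular convex cone, $k_0\in K\setminus\{0\}$ and $\varepsilon,\lambda>0$. There is an lsca Borel function $\Psi:X\times Y\to[0,1)$ with the following property.*

*Let $F:X\to2^Y$ be quasibounded from below, let $A$ be $\operatorname{gr}F$ or $\operatorname{epi}F$, and assume that $A$ is closed. For every $(x_0,y_0)\in\operatorname{gr}F$, the function $\Psi$ attains a strong minimum on*

$$D:=\Big\{(x,y)\in A:\ y+\frac{\varepsilon}{\lambda}d(x_0,x)k_0\le_Ky_0\Big\}.$$

*The minimizer $(\bar x,\bar y)$ belongs to $\operatorname{gr}F$, and*

$$y+\frac{\varepsilon}{\lambda}d(\bar x,x)k_0\not\le_K\bar y\quad\text{for all }(x,y)\in\operatorname{gr}F\setminus\{(\bar x,\bar y)\}.$$

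**Proof.** Embed $X$ isometrically as a closed subset of a separable Banach space $E$, and put

$$H:=\Big\{(u,v)\in E\times Y:\ \frac{\varepsilon}{\lambda}\|u\|k_0\le_Kv\Big\}.$$

This is a closed convex cone. By (4.1), $K$ is pointed, so some $z^*\in Y^*$ is nonnegative on $K$ and satisfies $z^*(k_0)=1$. Thus $(u,v)\in H$ implies $v\in K$ and $\frac{\varepsilon}{\lambda}\|u\|\le z^*(v)$. In a bounded $\le_H$-monotone sequence the second components therefore converge, and then so do the first. Hence $H$ is fully regular. Let $\Psi$ be the restriction to $X\times Y$ of the function given by Theorem 4.1 for $H$.

The set $D=A\cap((x_0,y_0)-H)$ is nonempty and closed. Its second components are bounded by quasiboundedness and (4.1). Its first components are then bounded, because $\frac{\varepsilon}{\lambda}d(x_0,x)\le z^*(y_0-y)$. By Theorem 4.1, $\Psi$ attains a strong minimum on $D$ at a point $(\bar x,\bar y)$ which is a strict Pareto minimum of $D$ for $H$. By transitivity it is also one of $A$. This gives the displayed assertion, since $\operatorname{gr}F\subseteq A$. Finally, choose $y'\in F(\bar x)$ with $y'\le_K\bar y$. Then $(\bar x,y')\le_H(\bar x,\bar y)$, so $y'=\bar y$. □

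## References

[1] J.M. Borwein, On the existence of Pareto efficient points, Math. Oper. Res. 8 (1983) 64-73.

[2] Y. Chen, Y.J. Cho, L. Yang, Note on the results with lower semicontinuity, Bull. Korean Math. Soc. 39 (2002) 535-541.

[3] S. Cobzaş, Fixed points and completeness in metric and in generalized metric spaces, arXiv:1508.05173.

[4] S. Dancs, M. Hegedüs, P. Medvegyev, A general ordering and fixed-point principle in complete metric space, Acta Sci. Math. (Szeged) 46 (1983) 381-388.

[5] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324-353.

[6] R. Engelking, R.W. Heath, E. Michael, Topological well-ordering and continuous selections, Invent. Math. 6 (1968) 150-158.

[7] A. Göpfert, Chr. Tammer, C. Zălinescu, On the vectorial Ekeland's variational principle and minimal points in product spaces, Nonlin. Anal. 39 (2000) 909-922.

[8] A.H. Hamel, C. Zălinescu, Minimal element theorems revisited, arXiv:1805.12193.

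[9] J. Jachymski, Converses to fixed point theorems of Zermelo and Caristi, Nonlin. Anal. 52 (2003) 1455-1463.

[10] O. Kada, T. Suzuki, W. Takahashi, Nonconvex minimization theorems and fixed point theorems in complete metric spaces, Math. Japonica 44 (1996) 381-391.

[11] V. Kanovei, When a partial Borel order is linearizable, Fund. Math. 155 (1998) 301-309.

[12] A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[13] P.Q. Khanh, D.N. Quy, A generalized distance and enhanced Ekeland's variational principle for vector functions, Nonlin. Anal. 73 (2010) 2245-2259.

[14] P.Q. Khanh, D.N. Quy, On generalized Ekeland's variational principle for approximate Pareto minima of set-valued mappings, preprint.

[15] M.A. Krasnosel'skii, Positive Solutions of Operator Equations, Noordhoff, Groningen, 1964.

[16] L.J. Lin, W.S. Du, Ekeland's variational principle, minimax theorems and existence of nonconvex equilibria in complete metric spaces, J. Math. Anal. Appl. 323 (2006) 360-370.

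[17] P.R. Meyers, A converse to Banach's contraction theorem, J. Res. Nat. Bur. Standards Sect. B 71B (1967) 73-76.

[18] A.B. Németh, A nonconvex vector minimization problem, Nonlin. Anal. 10 (1986) 669-678.

[19] J.H. Qiu, A pre-order principle and set-valued Ekeland variational principle, J. Math. Anal. Appl. 419 (2014) 904-937.

[20] N.K. Ribarska, Internal characterization of fragmentable spaces, Mathematika 34 (1987) 243-257.

[21] T. Suzuki, Generalized distance and existence theorems in complete metric spaces, J. Math. Anal. Appl. 253 (2001) 440-458.

[22] S. Todorčević, Trees and linearly ordered sets, in: K. Kunen, J.E. Vaughan (Eds.), Handbook of Set-Theoretic Topology, North-Holland, Amsterdam, 1984, pp. 235-293.

[23] M. Turinici, Gauge Brezis-Browder principles and dependent choice, arXiv:1302.5415.
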